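# Sampling from tensor-product coefficients: a criterion for the curse of dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

Wavelet Monte Carlo (WMC) generates samples from tensor-product wavelet coefficients of a target distribution, and the number of coefficients it uses is exponential in the dimension $d$. We determine when such growth is forced. We consider targets on $\{1,\dots,m\}^d$, with $m$ fixed, and an arbitrary dictionary of univariate functions whose products can be integrated exactly against the target. If the Zariski closure of the multiples of the dictionary contains the constant function and the indicator of each point, then polynomially many coefficients give an exact sample. Otherwise every adaptive randomised algorithm needs exponentially many queries in the worst case, even if it may also evaluate the target and need only achieve a fixed total-variation error below one. For Haar and Daubechies wavelets, we deduce that no algorithm using density values and the mother-wavelet coefficients of WMC, at any scales, avoids the curse on histograms with a sufficiently large fixed number $m$ of cells per axis. With father-wavelet coefficients, an average of at most $2md$ queries gives an exact sample from the same histograms. The criterion also settles the corresponding questions for distribution functions and characteristic functions on finite product sets.

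**Keywords** Curse of dimensionality · Exact sampling · Query complexity · Wavelet Monte Carlo · Zariski closure

## 1 Introduction

A Monte-Carlo calculation begins with samples from a target distribution, and their cost depends on the form in which the target is available. Most samplers evaluate a density. Others work from integrals of the target against known functions, such as moments, Fourier coefficients, or values of the distribution function. In one dimension there is a well-developed theory of such methods (Devroye 1986, 1989).

*Wavelet Monte Carlo* (WMC), due to Cironis (2019) and Gilks et al. (2023), uses both kinds of information. It moves a particle from an initial distribution to the target through jumps governed by density values and wavelet coefficients. Gilks et al. identify two obstacles to its use. Each coefficient is an integral, and the number of coefficients needed for a jump is exponential in the dimension $d$. They regard the second obstacle as unavoidable for targets without decomposable structure, but do not prove this.

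Suppose that the first obstacle were removed, so that any coefficient could be obtained exactly at unit cost. It is not clear that the second would remain. A coefficient is a global quantity, able to reveal a mode that density evaluations would miss. A sampler could choose its coefficients adaptively and exploit cancellation between them. For some families of integrals there is certainly no curse: marginal probabilities allow a sample to be drawn one coordinate at a time.

Here we answer the question for every family of tensor-product coefficients on a fixed finite alphabet. Theorem 1 gives an algebraic condition on the univariate functions. When it holds, exact sampling takes polynomially many queries. When it fails, even very inaccurate sampling takes exponentially many. Thus an efficient sampler exists only when exact marginals can be recovered efficiently from the coefficients. Theorem 2 applies this to WMC. On sufficiently fine histograms the curse holds for every algorithm with the information that WMC uses, and it disappears when the father wavelets, which WMC omits, are restored.

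The positive half of Theorem 1 combines familiar ideas. Sampling from marginals is classical (Devroye 1986; Jerrum et al. 1986). Zhang et al. (2021) recover marginals of binary variables from a generating polynomial, and Novak et al. (1997) give tractable tensor-product quadrature problems.

Our contribution is the negative half. Lower bounds for sampling have mainly concerned values of a density or its derivatives (Chewi et al. 2023; He and Zhang 2025; Holzmüller and Bach 2025), or smoothed scores (Xun and Price 2026). Statistical-query bounds (Kearns 1998) concern integrals, but rely on the answers being inexact. Agarwal and Bläser (2024) and Broadrick et al. (2024) show that exact marginalisation from circuits for non-binary generating polynomials is computationally hard. For the Walsh basis, a query bound can be obtained from a hidden-subspace argument like that of Simon (1997). To our knowledge, no criterion covering all dictionaries has been given. Infinite dictionaries are the main difficulty, because exact answers allow arbitrarily delicate cancellation. Technical antecedents are credited where they are used.

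Section 2 defines the problem and states the criterion, and Sect. 3 gives the polynomial algorithm. Section 4 prepares the lower bound, whose two cases are proved in Sects. 5 and 6. Section 7 treats wavelets, Sect. 8 gives further examples, and Sect. 9 concludes. Throughout we count queries, and not arithmetic operations.

## 2 Coefficient queries

Fix $m\ge2$ and let $\Omega=\{1,\dots,m\}$. A *target* is a probability mass function $g$ on $\Omega^d$. A *dictionary* is any set $D$ of functions $v:\Omega\to\mathbb C$, regarded as vectors in $\mathbb C^m$. We write $\mathbf 1$ for the constant function and $\delta_a$ for the indicator of $a$. For functions on $\Omega^d$, put

$$\langle g,w\rangle=\sum_x g(x)w(x),\qquad \|w\|^2=\sum_x|w(x)|^2 .$$

The average of $w$ over a set $C$ is $\operatorname{av}_C w$. Without a subscript, the average is over the whole domain.

A *coefficient query* chooses $v_1,\dots,v_d\in D$ and receives the exact value of

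$$\langle g,v_1\otimes\cdots\otimes v_d\rangle=\sum_x g(x)\prod_{k=1}^d v_k(x_k). \tag{1}$$

A *point query* chooses $x$ and receives $g(x)$. A *sampler* is a measurable randomised procedure that makes queries adaptively and returns a point $X$. It knows $m$, $d$ and $D$, and its computation is unrestricted.

Let $\overline D$ be the set of common zeros of all homogeneous polynomials of positive degree that vanish on $D$. This is the Zariski closure of the scalar multiples of $D$. It contains all limits of such multiples, and can be much larger. Our criterion is

$$\mathbf 1,\ \delta_1,\dots,\delta_m\in\overline D. \tag{2}$$

**Theorem 1** *Let $m\ge2$ and $D\subseteq\mathbb C^m$.*

*(a) If (2) holds, then for every $d$ there is a sampler that makes at most $m(d+1)^{m^2}$ coefficient queries, makes no point queries, and returns an exact sample from every target.*

*(b) If (2) fails, there are $c>0$ and $d_0$, depending only on $m$ and $D$, with the following property. For $d\ge d_0$ and every sampler making at most $e^{cd}$ coefficient and point queries, there are a target $g$ and a set $S\subseteq\Omega^d$ such that*

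$$g(S)\ge1-e^{-cd},\qquad \mathbb P(X\in S)\le e^{-cd}. \tag{3}$$

The total-variation error in (3) is at least $1-2e^{-cd}$. The result also bounds expected cost. If a sampler averages at most $e^{cd/2}$ queries on every target, then limiting it to $e^{cd}$ queries changes its output distribution by at most $e^{-cd/2}$.

## 3 Sampling by interpolation

**Lemma 1** *If $u\in\overline D$ and $n\ge1$, then $u^{\otimes n}$ is a linear combination of at most $(n+1)^{m-1}$ tensors $v^{\otimes n}$ with $v\in D$.*

*Proof* Let $L$ be a linear functional that annihilates every such $v^{\otimes n}$. The homogeneous polynomial $v\mapsto L(v^{\otimes n})$ vanishes on $D$, and therefore at $u$. Hence $u^{\otimes n}$ lies in the span of these tensors. They are symmetric, so their span has dimension at most $\binom{n+m-1}{m-1}\le(n+1)^{m-1}$. □

### 3.1 The algorithm

Assume (2), and perform the following steps for $k=1,\dots,d$.

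**Step 1:** For each $a\in\Omega$, form
$$w_a=\delta_{x_1}\otimes\cdots\otimes\delta_{x_{k-1}}\otimes\delta_a\otimes\mathbf 1^{\otimes(d-k)}.$$
Group the coordinates with equal factors, expand each group by Lemma 1, and multiply out.

**Step 2:** Query the resulting products and combine the answers to obtain $\langle g,w_a\rangle$.

**Step 3:** Set $x_k=a$ with probability proportional to $\langle g,w_a\rangle$.

Return $(x_1,\dots,x_d)$.

### 3.2 Proof of Theorem 1(a)

The number $\langle g,w_a\rangle$ is the marginal probability of $(x_1,\dots,x_{k-1},a)$, so Step 3 uses the correct conditional distribution. There are at most $m+1$ groups in Step 1. Each of the $md$ marginals therefore costs at most $(d+1)^{(m-1)(m+1)}$ queries, which gives the stated bound. □

### 3.3 A cautionary example

Let $m=2$ and $D=\{(1,t):2\le t\le3\}$. No member of $D$ is close in direction to a constant or an indicator. Nevertheless $\overline D=\mathbb C^2$, so sampling is polynomial. Every finite subset of $D$ violates (2), as we show in Sect. 8.1. A proof of the lower bound must therefore control linear combinations of queries. It is not enough to show that each query is uninformative.

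## 4 Lower bounds: preliminaries

Let $P$ be a homogeneous polynomial of positive degree on $\mathbb C^m$, with zero set $Z$. A *$Z$-product* is a scalar multiple of a tensor product whose factors belong to $Z$. A *$q$-span* is the complex linear span of at most $q$ such products. Fixing some coordinates of a $Z$-product leaves a $Z$-product in the remaining coordinates.

### 4.1 A rank inequality

**Lemma 2** *Let $e$ be a real unit vector with $P(e)\ne0$. There is $\kappa\in[\frac12,1)$ such that, for all $n$ and $q$, every $w$ in a $q$-span on $\Omega^n$ satisfies*

$$|\langle w,e^{\otimes n}\rangle|^2\le q\,\kappa^n\|w\|^2. \tag{4}$$

*The constant $\kappa$ depends only on $m$, the degree of $P$, and a bound on the coefficients of $P/P(e)$.*

*Proof* Choose orthonormal coordinates $z_1,\dots,z_m$ in which $e=(1,0,\dots,0)$, and scale $P$ so that $P(e)=1$. If $r$ is its degree, then $P(z)=z_1^r+\sum_\alpha p_\alpha z^\alpha$, where each monomial in the sum is divisible by some $z_{j(\alpha)}$ with $j(\alpha)\ge2$.

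Let $U(z)$ be the vector of all $N$ monomials of degree $r-1$. We define a square matrix $A(z)$, indexed by these monomials, through the terms of $A(z)U(z)$. The row of $z_1^{r-1}$ gives

$$z_1\cdot z_1^{r-1}+\sum_\alpha p_\alpha z_{j(\alpha)}\cdot\frac{z^\alpha}{z_{j(\alpha)}}=P(z).$$

For any other monomial $z^\beta$, choose $j\ge2$ with $z_j$ dividing $z^\beta$. Its row gives

$$z_1\cdot z^\beta-z_j\cdot\frac{z_1z^\beta}{z_j}=0 .$$

Thus $A(z)=z_1I_N+B(z)$, where $B$ is linear in $z_2,\dots,z_m$ alone. Since $U(z)\neq0$ for $z\ne0$, and $A(0)=0$, the matrix $A(z)$ is singular whenever $P(z)=0$.

Choose $K$ such that the Frobenius norm satisfies $\|B(z)\|_F^2\le K\sum_{j\ge2}|z_j|^2$. Take an integer $M\ge\max(N,2K)$, put $s=N+M$, and define the $s\times s$ matrix

$$T(z)=A(z)\oplus\Big(z_1-\frac{\operatorname{tr}B(z)}M\Big)I_M .$$

Then $T$ is linear, $\operatorname{tr}T(z)=sz_1$, and $T(z)$ has rank at most $s-1$ on $Z$. Since $T(z)-z_1I_s$ has trace zero,

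$$\|T(z)\|_F^2=s|z_1|^2+\|B(z)\|_F^2+\frac{|\operatorname{tr}B(z)|^2}M\le s\|z\|^2 .$$

Apply $T$ to every tensor factor of $w$, obtaining an $s^n\times s^n$ matrix $W$. Traces and ranks multiply under Kronecker products, and operator norms multiply under tensor products of Hilbert spaces. Hence

$$\operatorname{tr}W=s^n\langle w,e^{\otimes n}\rangle,\qquad \operatorname{rank}W\le q(s-1)^n,\qquad \|W\|_F^2\le s^n\|w\|^2 .$$

The inequality $|\operatorname{tr}W|^2\le\operatorname{rank}(W)\|W\|_F^2$ gives (4) with $\kappa=1-1/s$. □

The matrix $A$ is an elementary determinantal representation, in the spirit of Valiant (1979). Bounding tensor rank through a matrix is the flattening method; see Landsberg and Ottaviani (2013). Hinrichs et al. (2021), building on Vybíral (2020), proved bounds of the form (4) for quadrature problems with a suitable quadratic structure. The extra scalar block in $T$ allows an arbitrary polynomial and inner product.

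### 4.2 Gaussian masking

Our hard targets will contain a small Gaussian component. This is a standard device against adaptive linear information (Heinrich 1992; Kunsch 2017).

Let $\Xi$ be a centred real Gaussian function on $\Omega^d$. For real $w$, let $\sigma(w)$ be the standard deviation of $\langle\Xi,w\rangle$. A deterministic procedure asks *questions* $w_1,\dots,w_q$. These are real functions, each determined by the preceding answers. Let $W_t$ be the real span of the first $t$ questions, and assume that $\sigma$ is a norm on $W_q$ whatever the answers. Under $\mathbb P_f$, the answer to $w$ is $\langle f+\Xi,w\rangle$.

Orthonormalise the questions in order with respect to $\sigma$, giving $\tilde w_1,\dots,\tilde w_q$, and put $\xi_t=\langle\Xi,\tilde w_t\rangle$. If $w_t\in W_{t-1}$, instead set $\tilde w_t=0$ and let $\xi_t$ be a fresh standard Normal variable.

**Lemma 3** *Let $0<\eta\le1$ and $\mathcal N=\{\sum_{t\le q}\xi_t^2\le\eta^{-2}\}$. Then $\mathbb P_f(\mathcal N^c)\le q\eta^2$ for every $f$. Suppose that $b$ is a real function and that $H$ is an event, determined by the first $t$ answers, on which*

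$$|\langle b,w\rangle|\le\eta\,\sigma(w)\quad\text{for all }w\in W_t. \tag{5}$$

*Then $\mathbb P_{f+b}(H\cap\mathcal N)\le5\,\mathbb P_f(H)$.*

*Proof* Write $\Xi$ as a linear image of a standard Gaussian vector. Each non-redundant question reveals the coordinate of that vector in a unit direction that is determined by the past and orthogonal to the earlier directions. By induction, the $\xi_t$ are independent standard Normal variables. Markov's inequality gives the first assertion.

Under $\mathbb P_f$, put $y_i=\xi_i+\langle f,\tilde w_i\rangle$. The first $t$ questions and answers are functions of $y=(y_1,\dots,y_t)$, and these functions do not involve $f$. The density of $y$ is

$$(2\pi)^{-t/2}\exp\Big\{-\tfrac12\sum_{i\le t}\big(y_i-\langle f,\tilde w_i\rangle\big)^2\Big\}.$$

On $H$, condition (5) shows that $\beta=(\langle b,\tilde w_i\rangle)_{i\le t}$ has length at most $\eta$. Where the residual vector under $f+b$ has length at most $1/\eta$, the ratio of the density under $f+b$ to that under $f$ is at most $\exp(\|\beta\|/\eta+\|\beta\|^2/2)\le e^{3/2}<5$. Integration completes the proof. □

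### 4.3 Reductions

Suppose that (2) fails, and let $u$ be one of the missing vectors. Choose a homogeneous polynomial $P_0$ that vanishes on $D$ and has $P_0(u)=1$. Let $P_0^*$ have the conjugate coefficients, and set $P=P_0P_0^*P_1$, where

$$P_1(v)=\begin{cases}v(a)-v(a')\ \text{ for some }a'\ne a,&u=\delta_a,\\ v(1)\,v(2),&u=\mathbf 1.\end{cases}$$

Then $P(u)=1$, and the zero set $Z$ contains $D$ and its complex conjugate. It also contains $\mathbf 1$ in the first case, and every $\delta_a$ in the second. We use Lemma 2 with $e=u/\|u\|$.

Consider a sampler making at most $Q\ge1$ queries. On sequences of answers that no target could produce, let it act arbitrarily within this budget. We shall draw the target at random, independently of the sampler. We may therefore condition on the sampler's own randomness and treat it as deterministic.

We replace each query by two real questions, its real and imaginary parts, and pad with zero questions if necessary. For a coefficient query, both parts lie in the span of two $Z$-products.

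## 5 A missing indicator

Suppose that $u=\delta_a$. We hide nearly all of the target's mass on a sparse random set. Let $\mathcal T$ be the set of points with at least $d/(2m)$ coordinates equal to $a$, and define $\gamma>0$ by $\kappa^{1/(8m)}=e^{-8\gamma}$.

### 5.1 Unvisited points cannot be isolated

**Lemma 4** *Suppose that $q^2e^{-8\gamma d}<\frac12$. Let $w=w_0+w_1$, where $w_0$ belongs to a $q$-span and $w_1$ is supported on a set $E$ of at most $q$ points. Then*

$$|w(y)|^2\le2q\,e^{-8\gamma d}\|w\|^2\quad\text{for every }y\in\mathcal T\setminus E .$$

*Proof* Form a set $F$ by retaining each coordinate with $y_k=a$ independently with probability $\frac12$. Let $C$ consist of the points that agree with $y$ outside $F$. With probability at least $\frac12$ we have $|F|\ge d/(4m)$. A point at Hamming distance $j$ from $y$ belongs to $C$ with probability at most $2^{-j}$.

Since $\kappa\ge\frac12$, we have $q2^{-d/(8m)}<\frac12$. We can therefore fix $F$ so that $|F|\ge d/(4m)$ and every point of $E\cap C$ is within distance $d/(8m)$ of $y$.

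Each $x\in(E\cap C)\cup\{y\}$ then has at least $d/(8m)$ coordinates in $F$ equal to $a$. Apply Lemma 2 in those coordinates, fixing the others at their values in $x$. This gives

$$|w_0(x)|^2\le q\,e^{-8\gamma d}\sum_{z\in C}|w_0(z)|^2. \tag{6}$$

Summing (6) shows that $E\cap C$ accounts for at most half of the sum on the right. Outside $E$ we have $w_0=w$, so that sum is at most $2\|w\|^2$. Now take $x=y$ in (6). □

### 5.2 Proof of Theorem 1(b) when an indicator is missing

Put $p=e^{-\gamma d}$. Include each point of $\mathcal T$ in a set $S$ independently with probability $p$. Let the $G(x)$ be independent standard Normal variables, and define

$$g^*(x)=\mathbb I[x\in S]+p^2\,\big(d+G(x)\big).$$

For large $d$ we have $|\mathcal T|\ge m^d/2$. Also $pm^d\to\infty$, because $\gamma\le(\log2)/(64m)$. Hence, with probability tending to one,

$$\max_x|G(x)|\le d\quad\text{and}\quad |S|\ge pm^d/4. \tag{7}$$

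On this event, normalising $g^*$ gives a target $g$ with $g(S)\ge1-8dp$.

We simulate the sampler by questions about $g^*$. First we ask for its total mass, using the $Z$-product $\mathbf 1^{\otimes d}$. This lets us normalise all later answers. At the end we add a point question at the returned point $X$. There are $q=2Q+2$ questions in all. Assume that $q\le p^{-1/2}$ and that $d$ is large.

We use Lemma 3 with $\Xi=p^2G$, so that $\sigma(w)=p^2\|w\|$, and with $\eta^2=2qp^4$. For $y\in\mathcal T$, let $H_{t,y}$ be the event that question $t$ is the first point question at $y$. It is determined by the first $t-1$ answers. On this event, Lemma 4 gives $|w(y)|\le\eta\sigma(w)$ for all $w\in W_{t-1}$.

Condition on $S\setminus\{y\}$, and take $b$ in Lemma 3 to be the indicator of $y$. We obtain

$$\mathbb P\big(H_{t,y}\cap\mathcal N\cap\{y\in S\}\big)\le\frac{5p}{1-p}\,\mathbb P\big(H_{t,y}\cap\{y\notin S\}\big).$$

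For fixed $t$, the events $H_{t,y}$ are disjoint. If $X\in S$, then $H_{t,X}$ occurs for some $t$. Summing over $y$ and $t$ therefore gives

$$\mathbb P(X\in S)\le q\eta^2+10qp\le12\,p^{1/2}.$$

Average over the sampler's randomness. Since (7) has probability at least $\frac12$, some realisation satisfying (7) has $\mathbb P(X\in S)\le24p^{1/2}$. This proves (3) for any $c<\gamma/2$ and large $d$. The constants depend only on $m$ and $\kappa$. □

## 6 A missing constant

Suppose now that $u=\mathbf 1$. Point queries are $Z$-products in this case, and need no separate treatment.

We hide nearly all of the mass on a random subcube. The background that masks it must be non-negative and have very small total mass. This calls for an estimate in terms of $\operatorname{av}|w|$, which can be exponentially smaller than the root mean square in Lemma 2. The next lemma bridges the gap.

### 6.1 Domination by product densities

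In this section a *density* is a non-negative function with average one.

**Lemma 5** *Let $d=Rn$ with integers $R\ge2$ and $n\ge1$, and let $V$ be spanned by $q$ product functions on $\Omega^d$. There is a family $\mathcal F$ of at most $(emR)^{d/R}$ product densities such that*

$$|w(x)|\le(2q)^R\,(\operatorname{av}|w|)\,\max_{f\in\mathcal F}f(x)\qquad\text{for all }w\in V,\ x\in\Omega^d. \tag{8}$$

*Proof* For a set $B$ of $n$ coordinates, let $V_B$ be the span of the $q$ products with their factors outside $B$ removed. Give it the norm $\operatorname{av}|\cdot|$. Auerbach's lemma states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one (Wojtaszczyk 1991). Take such a basis $b_1,\dots,b_s$ of $V_B$, where $s\le q$, and put

$$\beta_B=\frac{1+|b_1|+\dots+|b_s|}{s+1}.$$

This is a strictly positive density on $\Omega^B$, and $|h|\le2q\,(\operatorname{av}|h|)\,\beta_B$ for all $h\in V_B$.

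With the other coordinates fixed, $w\in V$ belongs to $V_B$ as a function of $x_B$. Applying the last inequality successively to the blocks of a partition $B_1,\dots,B_R$ into sets of size $n$ gives

$$|w(x)|\le(2q)^R(\operatorname{av}|w|)\prod_{i=1}^R\beta_{B_i}(x_{B_i}).$$

Taking the geometric mean over all such partitions, we find

$$|w(x)|\le(2q)^R(\operatorname{av}|w|)\exp\{R\,\mathbb E\log\beta_B(x_B)\}, \tag{9}$$

where $B$ is a uniformly chosen set of size $n$.

For each set $J$ with $|J|<n$ and each $z\in\Omega^J$, define a product density $f^{J,z}=\bigotimes_kf_k^{J,z}$ as follows.

- For $k\in J$, let $f_k^{J,z}=m\delta_{z_k}$.
- For $k\notin J$, take the conditional density of coordinate $k$ given $x_J=z$ under $\beta_B$, and average it over all sets $B\supseteq J\cup\{k\}$ of size $n$.

There are at most $\sum_{t<n}\binom dt m^t\le(emR)^n$ such densities. They form $\mathcal F$.

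Fix $x$. List $B$ in random order as $k_1,\dots,k_n$, and put $J_t=\{k_1,\dots,k_t\}$. Factorise $\beta_B(x_B)$ into successive conditional densities. Given $J_t$ and $k_{t+1}$, the set $B$ is uniform among the sets containing them. Jensen's inequality therefore gives

$$\mathbb E\log\beta_B(x_B)\le\sum_{t=0}^{n-1}\mathbb E\Big[\frac1{d-t}\sum_{k\notin J_t}\log f_k^{J_t,x_{J_t}}(x_k)\Big].$$

Every logarithm in the inner sum is at most $\log m$, and the corresponding terms for $k\in J_t$ equal $\log m$. Extending the inner average to all $d$ coordinates can only increase it. Hence

$$\mathbb E\log\beta_B(x_B)\le\frac nd\max_{f\in\mathcal F}\log f(x).$$

Substitution in (9) proves (8). □

Conditioning on a few random coordinates to obtain nearly product distributions is a known technique (Raghavendra and Tan 2012; Austin 2020). Lemma 5 gives a pointwise bound, uniformly over a space of signed functions. Related $L_1$ estimates for one particular two-element dictionary arise in noisy population recovery (De et al. 2016).

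### 6.2 Random subcubes

Put $\rho=1/(2m+1)$. Form a random subcube $C\subseteq\Omega^d$ by treating the coordinates independently. Each is left free with probability $\rho$, and is otherwise fixed at a uniformly chosen value. A uniform point of $C$ is then uniform on $\Omega^d$. For each $x$,

$$\mathbb P(x\in C)=\Big(\frac3{2m+1}\Big)^d\le\Big(\frac35\Big)^d. \tag{10}$$

For a linear space $V$ of functions, define

$$\Gamma(V,C)=\sup\{|\operatorname{av}_Cw|:\ w\in V,\ \operatorname{av}|w|\le1\}.$$

**Lemma 6** *There are $\gamma>0$ and an integer $R\ge2$, depending only on $m$ and $\kappa$, such that whenever $R$ divides $d$, every $q$-span $V$ satisfies*

$$\mathbb E\,\Gamma(V,C)^{1/2}\le(2q)^Re^{-\gamma d}. \tag{11}$$

*If the right-hand side is at most $\frac18$, then also*

$$\operatorname{av}|w|\le3\operatorname{av}|w-t|\qquad\text{for all }w\in V,\ t\in\mathbb C. \tag{12}$$

*Proof* Let $F$ be the set of free coordinates. Lemma 2, with $e=\mathbf 1/\sqrt m$, gives

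$$|\operatorname{av}_Cw|^2\le q\,\kappa^{|F|}\operatorname{av}_C|w|^2 .$$

By Lemma 5 and subadditivity of the fourth root,

$$\Gamma(V,C)^{1/2}\le(2q)^R\sum_{f\in\mathcal F}\kappa^{|F|/4}(\operatorname{av}_Cf^2)^{1/4}.$$

For $f=\bigotimes_kf_k$, the expectation of the summand is

$$\prod_{k=1}^d\Big\{\rho\kappa^{1/4}(\operatorname{av}f_k^2)^{1/4}+(1-\rho)\operatorname{av}\sqrt{f_k}\Big\}. \tag{13}$$

Put $s_k=\operatorname{av}(f_k-1)^2$. Then $(\operatorname{av}f_k^2)^{1/4}\le1+s_k/4$. Since $f_k\le m$, we also have

$$1-\operatorname{av}\sqrt{f_k}=\frac12\operatorname{av}\frac{(f_k-1)^2}{(\sqrt{f_k}+1)^2}\ge\frac{s_k}{8m}.$$

Our choice of $\rho$ makes $\rho/4=(1-\rho)/(8m)$. Each factor in (13) is therefore at most $1-\rho(1-\kappa^{1/4})$. Call this number $e^{-2\gamma}$, and choose $R$ so large that $(emR)^{1/R}\le e^\gamma$. This proves (11).

Suppose that some $w\in V$ has $\operatorname{av}|w-1|\le\frac12$. Then $\operatorname{av}|w|\le\frac32$ and $\mathbb E|\operatorname{av}_Cw-1|\le\frac12$. By Markov's inequality, $|\operatorname{av}_Cw|\ge\frac14$ with probability at least $\frac13$. Thus $\mathbb E\,\Gamma(V,C)^{1/2}\ge1/(3\sqrt6)>\frac18$.

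Under the additional hypothesis this is impossible. By scaling, $\operatorname{av}|w-t|\ge|t|/2$ for all $w\in V$ and $t\in\mathbb C$. The triangle inequality now gives (12). □

### 6.3 A background that serves for all queries

The background must be chosen before the queries are known. We use a theorem of Warren (1968): $N$ real polynomials of degree at most $\Delta$ in $n\le N$ variables realise at most $(4e\Delta N/n)^n$ sign vectors in $\{-1,1\}^N$.

**Lemma 7** *For all $q,d\ge1$ there is a strictly positive probability mass function $\tau$ on $\Omega^d$ such that every sum $w$ of at most $q$ complex product functions satisfies*

$$\operatorname{av}|w|\le C_0\,q\,d^4\max_x\tau(x)|w(x)|, \tag{14}$$

*where $C_0$ depends only on $m$.*

*Proof* Put $N=m^d$. Let $\mathcal E$ be the family of non-empty sets $\{x:|w(x)|\ge t\}$, where $t>0$ and $w$ is such a sum. After lowering $t$ slightly and rescaling $w$, each set is described by a strict sign vector of the $N$ quantities $|w(x)|^2-1$. These are polynomials of degree $2d$ in $n=2qmd$ real parameters. Warren's theorem gives $|\mathcal E|\le(8edN)^n$, and this bound is trivial if $n>N$. Hence $\Lambda=2+\log|\mathcal E|$ is at most a constant times $qd^2$.

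Order the points of $\Omega^d$ uniformly at random. The probability that $E\in\mathcal E$ has no point with index at most $\Lambda N/|E|$ is at most

$$(1-|E|/N)^{\lfloor\Lambda N/|E|\rfloor}\le e^{1-\Lambda}<1/|\mathcal E| .$$

So there is an ordering in which every $E\in\mathcal E$ has such a point. Give its $i$th point the mass $\tau=1/(iH)$, where $H=\sum_{i\le N}1/i\le1+d\log m$.

Let $w_l^*$ be the $l$th largest value of $|w|$. If it is positive, the set $\{|w|\ge w_l^*\}$ has at least $l$ points, and so contains one with $\tau\ge l/(\Lambda NH)$. Therefore

$$w_l^*\le\frac{\Lambda NH}l\max_x\tau(x)|w(x)| .$$

Averaging over $l$ gives $\operatorname{av}|w|\le\Lambda H^2\max_x\tau(x)|w(x)|$, which implies (14). □

### 6.4 Proof of Theorem 1(b) when the constant is missing

Take $\gamma$ and $R$ from Lemma 6. We may assume that $R$ divides $d$, by making fewer than $R$ coordinates of the target constant. Put $q=2Q$, and assume that $(2q)^{R+1}\le e^{\gamma d/4}$ and that $d$ is large. Whatever the answers, the sampler's $q$ questions lie in a $q$-span, to which (11) and (12) apply.

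Take $\tau$ from Lemma 7 for sums of $q+1$ products, and put $\varepsilon=\eta=e^{-\gamma d/2}$. Let the $G(x)$ be independent standard Normal variables, independent of $C$, and define

$$f=2d\varepsilon\tau,\qquad \Xi=\varepsilon\tau\,\big(G-\langle\tau,G\rangle\big),\qquad g=\frac{u_C+f+\Xi}{1+2d\varepsilon},$$

where $u_C$ is the uniform probability mass function on $C$. The function $g$ always sums to one. When $\max_x|G(x)|\le d$, which has probability tending to one, it is non-negative and satisfies $g(C)\ge1-2d\varepsilon$. Its denominator is a known constant, so we may treat the questions as questions about its numerator.

For real $w$ in a $q$-span, the function $w-\langle\tau,w\rangle$ is a sum of $q+1$ products. By (14) and (12),

$$\sigma(w)=\varepsilon\,\big\|\tau\,(w-\langle\tau,w\rangle)\big\|\ge\frac{\varepsilon\operatorname{av}|w|}{6C_0qd^4}. \tag{15}$$

In particular, $\sigma$ is a norm on $W_q$. Put $\theta=\varepsilon\eta/(6C_0qd^4)$. By (15), whenever $\Gamma(W_t,C)\le\theta$, condition (5) holds with $b=u_C$.

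Fix $C$. For $t\le q$, let $H_t$ be the event that $t$ is the first index with $\Gamma(W_t,C)>\theta$. Let $H_{q+1}$ be the event that there is no such index and $X\in C$. These events are disjoint. Each $H_t$ is determined by the first $t-1$ answers, and on it $\Gamma(W_{t-1},C)\le\theta$. Applying Lemma 3 to each and summing,

$$\mathbb P_{f+u_C}(X\in C)\le q\eta^2+5\,\mathbb P_f\big(\Gamma(W_q,C)>\theta\big)+5\,\mathbb P_f(X\in C).$$

Now average over $C$. Under $\mathbb P_f$, the questions and the output are independent of $C$. Using (10), (11) and Markov's inequality, the average of the right-hand side is at most

$$qe^{-\gamma d}+5\theta^{-1/2}(2q)^Re^{-\gamma d}+5(3/5)^d\ \le\ e^{-3\gamma d/4}+5\sqrt{6C_0}\,d^2e^{-\gamma d/4}+5(3/5)^d .$$

Average also over the sampler's randomness. Some realisation with $\max_x|G(x)|\le d$ then has $\mathbb P(X\in C)$ at most twice this bound. This proves (3) with $S=C$ and a sufficiently small $c>0$, and completes the proof of Theorem 1. □

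## 7 Wavelet coefficients

Let $\psi$ and $\phi$ be real mother and father wavelets with the following properties.

- (i) Both are bounded and supported in $[0,\ell]$ for a positive integer $\ell$, with $\int\psi=0$ and $\int\phi=1$.
- (ii) Both are finite linear combinations of the functions $\phi(2y-i)$, $i\in\mathbb Z$.
- (iii) The function $\phi$ is right-continuous, and is non-zero at some integer.

The Haar and Daubechies systems have these properties (Daubechies 1992). Write $\psi_{ji}(y)=2^{j/2}\psi(2^jy-i)$, and define $\phi_{ji}$ in the same way. The *mother coefficients* of a probability density $g_1$ on $\mathbb R^d$ are

$$\int g_1(y)\prod_{k=1}^d\psi_{j_ki_k}(y_k)\,dy,\qquad \mathbf j,\mathbf i\in\mathbb Z^d. \tag{16}$$

*Father coefficients* use $\phi$ in place of $\psi$. WMC uses density values and the coefficients (16) of $g_1-g_0$, where the initial density $g_0$ is known. Mother coefficients and values of $g_1$ therefore supply all of its information about the target.

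Divide $[0,1)$ into $m$ equal half-open cells, and let $b_a$ be the uniform probability density on cell $a$. An *$m$-histogram* is a density

$$g_1(y)=\sum_{x\in\Omega^d}g(x)\prod_{k=1}^db_{x_k}(y_k), \tag{17}$$

where $g$ is a target on $\Omega^d$. For $\omega>0$, an *$\omega$-smoothed* histogram is obtained by convolving each $b_a$ with a fixed $C^\infty$ probability density supported in $[-\omega,\omega]$.

**Theorem 2** *Assume (i)–(iii). There is $m_0$, depending only on $\ell$, such that for each $m\ge m_0$ there are $c,\omega>0$ for which (a) and (b) hold for all large $d$.*

*(a) Every sampler that requests at most $e^{cd}$ mother coefficients and density values has total-variation error at least $1-e^{-cd}$ on some $m$-histogram.*

*(b) Every sampler that requests at most $e^{cd}$ mother coefficients, and no density values, has total-variation error at least $1-e^{-cd}$ on some $\omega$-smoothed $m$-histogram.*

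*(c) For all $m$ and $d$, there is a sampler that is exact for every $m$-histogram and requests at most $2md$ father coefficients on average.*

### 7.1 Proof of Theorem 2

Let $0\le\omega\le\frac1{12}$, where $\omega=0$ means no smoothing. By (17), the coefficients (16) are queries (1) for the dictionary $D$ of vectors

$$v_{ji}(a)=\int b_a(y)\psi_{ji}(y)\,dy .$$

We show that $\overline D$ omits an indicator.

Call a cell *central* if it is contained in $[\frac13,\frac23]$. There are at least $m/3-2$ central cells, and their functions $b_a$ are supported in $K=[\frac14,\frac34]$. Also $\sum_ab_a=m$ on $[\frac1{12},\frac{11}{12}]$. Choose $J$ with $2^{-J}\ell\le\frac16$. There are three kinds of wavelet.

1. If $j\ge J$ and the support of $\psi_{ji}$ meets $K$, that support lies in $[\frac1{12},\frac{11}{12}]$. Hence $\sum_av_{ji}(a)=0$, by (i).
2. If $j\ge J$ and the support misses $K$, then $v_{ji}$ vanishes on all central cells.
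3. If $j<J$, then by (ii) $\psi_{ji}$ is a finite linear combination of the functions $\phi_{Jl}$. At most $2^J+\ell$ of these have supports meeting $K$.

Take $m>3(2^J+\ell+2)$. By counting dimensions, there is a non-zero linear form $L$ in the central coordinates that vanishes on all vectors of the third kind. Scale it so that a coefficient of largest modulus equals one, say $L(\delta_a)=1$. Then

$$P_0(v)=L(v)\sum_{a'}v(a')$$

vanishes on all of $D$, while $P_0(\delta_a)=1$. Its coefficients have modulus at most two. The proof in Sect. 5 therefore gives (3), with constants independent of $\omega$.

For (a), a density value is equivalent to a point query. Replacing the returned point by its nearest cell gives a sampler on $\Omega^d$, and cannot increase the total-variation error. The assertion follows from (3), after reducing $c$.

For (b), choose $\zeta>0$ so small that a Hamming ball of radius $\zeta d$ has at most $e^{cd/2}$ points. Put $\omega=\min(\frac1{12},\frac\zeta{4m})$. Given a sampler with output $Y$, round $Y$ to its nearest cell, and then choose a uniform point of the Hamming ball about that cell. Apply (3) to this sampler, obtaining $g$ and $S$.

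Let $S^+\subseteq\mathbb R^d$ consist of the points whose nearest cell is within Hamming distance $\zeta d$ of $S$. The size of the ball gives $\mathbb P(Y\in S^+)\le e^{-cd/2}$. Under the smoothed histogram, the coordinates leave their original cells independently, each with probability at most $2m\omega\le\zeta/2$. By Hoeffding's inequality, $S^+$ has target probability at least $1-e^{-cd}-e^{-\zeta^2d/2}$. Reducing $c$ proves (b).

For (c), a sufficiently fine father wavelet supported inside cell $a$ gives a non-zero multiple of $\delta_a$. Choose an integer $i$ with $\phi(-i)\neq0$. As $j\to-\infty$, the function $\phi(2^jy-i)$ tends uniformly on $[0,1]$ to $\phi(-i)$. Some father wavelet therefore gives a multiple of a vector $v$ with $|v(a)-1|\le1/(4d)$ for all $a$.

Draw $x$ from the distribution proportional to $g\,v^{\otimes d}$, one coordinate at a time. The conditional probability that $x_k=a$ is proportional to

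$$v(a)\,\big\langle g,\ \delta_{x_1}\otimes\cdots\otimes\delta_{x_{k-1}}\otimes\delta_a\otimes v^{\otimes(d-k)}\big\rangle,$$

so this takes $md$ queries. Accept $x$ with probability

$$\prod_{k=1}^d\frac{\min_av(a)}{v(x_k)}\ge\Big(1-\frac1{2d}\Big)^d\ge\frac12,$$

and otherwise start again. The accepted cell has distribution $g$, and we return a uniform point in it. □

### 7.2 Practical considerations

Theorem 2(a) allows every scale and location, and assumes exact coefficients. Its worst-case bound therefore cannot be avoided by widening the scale range, caching coefficients, or redesigning the jumps. Nor is information about the target missing, since a complete wavelet basis determines it. The difficulty lies in how many coefficients must be read.

Theorem 2(c) shows that a small change in the available integrals reduces the count from exponential to linear. It does not make those integrals easy to compute.

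The general algorithm of Sect. 3 can be badly conditioned, as the extrapolation in Sect. 3.3 suggests. The algorithm of Theorem 2(c) involves no such cancellation between answers.

## 8 Examples

### 8.1 Bases and distribution functions

If $D$ is finite, then $\overline D$ consists only of multiples of its members. Indeed, for any other non-zero $u$ and each $v\in D$, choose a linear form that vanishes at $v$ but not at $u$, and multiply these forms together.

Condition (2) then requires $D$ to contain $m+1$ specified directions. Consequently, *every basis of $\mathbb C^m$ suffers the curse*. Values of the joint distribution function correspond to the indicators of $\{1,\dots,a\}$. This dictionary contains no multiple of $\delta_m$, so it too needs exponentially many queries for every $m\ge2$.

### 8.2 Characteristic functions

Identify $\Omega$ with distinct real numbers $y_1,\dots,y_m$. Values of the joint characteristic function correspond to the dictionary

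$$D=\{(e^{\mathrm ity_a})_{a\le m}:t\in\mathbb R\}.$$

**Corollary 1** *For this dictionary, Theorem 1(a) applies if no $y_a$ is a convex combination of the others with rational weights. Otherwise Theorem 1(b) applies.*

*Proof* Taking $t=0$ gives $\mathbf 1$. Suppose that $ry_a=\sum_{b\ne a}r_by_b$, where the $r_b$ are non-negative integers with sum $r\ge1$. Then $v(a)^r-\prod_{b\ne a}v(b)^{r_b}$ vanishes on $D$, but not at $\delta_a$.

If there is no such relation, Farkas' lemma over $\mathbb Q$ gives a $\mathbb Q$-linear map $\lambda$ from the rational span of the $y_b$ to $\mathbb Q$, with $\lambda(y_a)>\lambda(y_b)$ for all $b\neq a$. Let $P$ be a homogeneous polynomial vanishing on $D$. Group its monomials $v^\alpha$ by the value of $\sum_b\alpha_by_b$. Distinct exponentials are linearly independent, so the coefficients in each group sum to zero.

The monomials in a group also agree at $(e^{t\lambda(y_b)})_{b\le m}$, so $P$ vanishes there. Dividing this vector by $e^{t\lambda(y_a)}$ and letting $t\to\infty$ gives $P(\delta_a)=0$. □

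For instance, the query complexity is polynomial on $\{0,1\}^d$ and $\{0,1,\sqrt2\}^d$, but exponential on $\{0,1,2\}^d$.

### 8.3 Quadrature

Lemmas 1 and 2 also classify quadrature in the tensor powers of any $m$-dimensional real Hilbert space of functions. Let $D$ consist of the representers of point evaluation. Suppose the integration functional is non-zero, and scale it so that its representer $e$ has norm one. The least worst-case error for given nodes is the distance from $e^{\otimes d}$ to the span of their representers.

If $e\in\overline D$, then $(d+1)^{m-1}$ nodes give an exact rule. Otherwise every rule with $q$ nodes and arbitrary weights has squared error at least $1-q\kappa^d$. This extends the finite-dimensional examples of Hinrichs et al. (2021) to all finite-dimensional spaces, though with poorer constants.

## 9 Conclusions

On a fixed finite alphabet, sampling from exact tensor-product coefficients takes either polynomially many or exponentially many queries, and the univariate condition (2) decides which. Density evaluations and a tolerance for large errors do not alter the classification. For the Haar and Daubechies coefficients used by WMC, this proves the curse of dimensionality anticipated by Gilks et al. (2023). On histograms it also traces the curse to the omission of father wavelets.

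Several questions remain. The exponents $c$ supplied by our proofs are small, and we have not treated alphabets that grow with $d$. For smooth targets, our wavelet lower bound does not cover samplers that also evaluate the density. Finally, the positive half of Theorem 1 assumes exact answers, and we do not know the corresponding criterion when coefficients are estimated by simulation.
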